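# Predictive Sampling under Reversible Drift: Dimension-Free Regret Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear predictive sampling (LinPS) is an algorithm for contextual bandits whose parameter changes over time. When the parameter is a reversible Markov chain, Zhu, Liu, Kuang and Van Roy bounded the regret of LinPS by the predictive information of the chain. That quantity can be infinite, and it need not vanish as the environment slows down. We prove a stronger bound for the same algorithm. The parameter is split into two parts, one charged for its predictive information and the other only for its root-mean-square step $\delta$. One extreme split recovers the earlier theorem with its constant. The other gives long-run regret $O\big((\min\{d,K\}\min\{d,\log K\})^{1/4}\sqrt\delta\big)$ with $d$ features and $K$ actions, which is bounded uniformly in $d$. This rate is minimax optimal up to a universal constant when $K\ge d^{3/2}$, and up to a factor $O(\log^{1/4}K)$ in all cases. Without reversibility, every policy can incur regret of order $\min\{1,d^{1/6}\delta^{1/3}\}$, even with two actions.

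## 1 Introduction

A recommender system that runs for months meets change on several time scales. Some preferences are gone within an hour, while others move so slowly that last week's data is nearly as good as today's. Such systems also use high-dimensional features. A useful regret guarantee should therefore be small when change is transient, small when change is slow, and insensitive to the number of features.

Zhu et al. (2023) obtained the first of these properties for LinPS, the idealized version of their neural algorithm. Their main theorem concerns a parameter $\theta_t\in\mathbb R^d$ that follows a reversible Markov chain, and it states that

$$
\mathrm{Regret}(T)\le\sqrt{\tfrac d2\,T\,\big[\mathbb I(\theta_2;\theta_1)+(T-1)\,\mathbb I(\theta_3;\theta_2\mid\theta_1)\big]}.\tag{1}
$$

Mutual information does not register how far the parameter moves, and so (1) lacks the other two properties. An AR(1) coordinate with coefficient $\gamma$ contributes $\frac12\log(1+\gamma^2)$ to $\mathbb I(\theta_3;\theta_2\mid\theta_1)$, and this *increases* as the coordinate slows down. A continuous coordinate that is occasionally redrawn contributes $+\infty$.

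In this paper we show that LinPS, unchanged, has all three properties. Write $\theta_t=u_t+w_t$, where both parts are functions of $\theta_t$. With $K$ actions, let

$$
\kappa=\min\{d,K\},\qquad \ell=\log\min\{2K,3^d\}.
$$

For rewards in $[0,1]$ and mild conditions on $u$, Theorem 1 bounds the long-run average regret by

$$
\sqrt{\tfrac\kappa2\big[\mathbb I(\theta_3;u_2\mid\theta_1)+\mathbb I(u_2;\theta_1\mid u_1)\big]}+7\big(\kappa\ell\;\mathbb E\|w_2-w_1\|^2\big)^{1/4}.
$$

The split occurs only in the analysis, so LinPS benefits from the best one without tuning. The choice $u=\theta$ gives back (1). Theorem 2 shows that the second term has the optimal order for large action sets and is nearly optimal for all action sets. Theorem 3 shows that both its exponent and its independence of $d$ depend on reversibility.

## 2 Related Work

**Information-Theoretic Bounds for Non-Stationary Bandits.** Predictive sampling and its analysis by predictive information are due to Liu et al. (2023). The closest result to ours is the linear version (1). Min and Russo (2023) bound the regret of Thompson sampling by the entropy rate of the optimal action. They also give a rate-distortion bound for an agent that is supplied with a compressed target. Song et al. (2026) prove an entropy bound for an information-directed agent. We bound the relevant information explicitly for every reversible chain, and our agent is never given the compressed target.

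**Bandits with Drift.** Under a budget on the length of the parameter path, the optimal per-step regret scales as the cube root of the average step (Besbes et al., 2014; Cheung et al., 2019). Hu et al. (2026) treat changing action sets in that model. Particular stochastic dynamics permit better rates (Slivkins and Upfal, 2008; Chen et al., 2023). For Gaussian autoregressive drift with a squared exponential kernel, Mandl and Kekkonen (2026) obtain the square root of the step size, up to logarithms. We obtain that exponent for all reversible chains, with no logarithm in the step size or horizon and no mixing assumption.

**Proof Techniques.** We use the information-ratio method of Russo and Van Roy (2016) in the decoupled form of Zhang (2022) and Neu et al. (2022), which is where the factor $\min\{d,K\}$ comes from. Dong and Van Roy (2018) used a compressed parameter purely as a device for analysis. Our telescoping argument extends that of Zhu et al. (2023). The forward-backward martingale decomposition is due to Lyons and Zheng (1988), and Naor et al. (2006) give a discrete version. Encoding a linear function by the updates of an online learner follows Zhang (2002). Dimension-free bounds for stationary linear bandits go back to Abe and Long (1999). Our contribution is to encode the two martingales in opposite directions of time, in a way that is compatible with the predictive-information argument.

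## 3 Contextual Bandits

This section fixes the model and the performance measure. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information.

### 3.1 Linear Contextual Bandits

**Definition 1 (Linear Contextual Bandit).** There are a finite context set $\mathcal C$, an action set $\mathcal A$ of size $K\ge2$, and a known feature map $\phi:\mathcal C\times\mathcal A\to\mathbb R^d$, scaled so that $\|\phi(c,a)\|\le1$. The parameter $\{\theta_t\}_{t\ge0}$ is a stationary, square-integrable Markov chain in $\mathbb R^d$. Given its path, the reward arrays $R_t=(R_{t,c,a})_{c,a}$ are independent. The law of $R_t$ depends only on $\theta_t$, and $\mathbb E[R_{t,c,a}\mid\theta_t]=\phi(c,a)^\top\theta_t$. The context process $\{C_t\}$ is independent of the parameters and reward arrays, and is otherwise arbitrary.

We call the bandit *reversible* if $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$ have the same law.

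### 3.2 Policy and Performance

At time $t\ge0$ the agent knows the history $H_t$, which consists of $C_0,\dots,C_t$ and its earlier actions and rewards. It chooses $A_t$ using $H_t$ and independent randomness, and receives $R_{t+1,C_t,A_t}$. Policies may depend on the law of the bandit. We use the benchmark of Zhu et al. (2023).

**Definition 2 (Regret).** Let $R_{t+1,*}=\max_a\phi(C_t,a)^\top\mathbb E[\theta_{t+1}\mid\theta_t]$. For a policy $\pi$, set

$$
\mathrm{Regret}(T;\pi)=\sum_{t=0}^{T-1}\mathbb E[R_{t+1,*}-R_{t+1,C_t,A_t}],\qquad
\overline{\mathrm{Regret}}(\pi)=\limsup_{T\to\infty}\frac{\mathrm{Regret}(T;\pi)}T .
$$

We omit $\pi$ when the policy is LinPS.

A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We assume that each $R_{t+1,C_t,a}$ is $\sigma$-sub-Gaussian given $H_t$. Rewards have *unit range* if they all lie in one interval of length one, in which case $\sigma=1/2$.

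The independence and tail conditions are not listed in the statement of (1), but its proof uses them. It reverses time with the context held fixed, and its constant $d/2$ is the one for unit-range rewards.

## 4 Linear Predictive Sampling

At time $t$, a LinPS agent (Zhu et al., 2023):

1. draws $\hat\theta_{t+2}$ from the law of $\theta_{t+2}$ given $H_t$;
2. computes $\hat Z_t=\mathbb E[\theta_{t+1}\mid H_t,\theta_{t+2}=\hat\theta_{t+2}]$;
3. plays an action maximizing $\phi(C_t,a)^\top\hat Z_t$, with ties broken by a fixed rule.

### 4.1 Reversible Drift Has a Short Description

We first give the intuition. To bound regret, it suffices to count the information needed to describe the mean rewards to an accuracy $r$. A martingale with steps of size $\delta$ can be followed to that accuracy with about $\delta^2/r^2$ corrections per step. Each correction only has to name an action and a sign, whatever the dimension.

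A function of a reversible chain is, up to a small error and a random constant vector, the average of a forward and a backward martingale. It therefore has a description of about $\ell\delta^2/r^2$ nats per step. The resulting regret is about $r+\sqrt{\kappa\ell}\,\delta/r$, and the best $r$ gives $(\kappa\ell)^{1/4}\sqrt\delta$.

### 4.2 Theoretical Analysis

**Definition 3 (Splitting).** A splitting is a representation $\theta_t=u_t+w_t$ with $u_t=u(\theta_t)$ and $w_t=w(\theta_t)$ square-integrable.

- It is *admissible* if $u_t=\theta_t$, or if each $\phi(c,a)^\top u_1$ lies in a fixed interval of length $2\sigma$.
- It is *weakly admissible* if each $\phi(c,a)^\top u_1$ is $\sigma$-sub-Gaussian given $u_2$.

To a splitting we attach the quantities

$$
\begin{aligned}
\delta^2&=\mathbb E\|w_2-w_1\|^2,\qquad \beta^2=\mathbb E\|w_1-\mathbb Ew_1\|^2,\\
\mathcal I_T(u)&=\mathbb I(u_2;\theta_1)+(T-1)\,\mathbb I(\theta_3;u_2\mid\theta_1)+T\,\mathbb I(u_2;\theta_1\mid u_1),\\
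\overline{\mathcal I}(u)&=\mathbb I(\theta_3;u_2\mid\theta_1)+\mathbb I(u_2;\theta_1\mid u_1).
\end{aligned}
$$

The two parts need not be independent or Markov. The term $\mathbb I(u_2;\theta_1\mid u_1)$ vanishes when $u$ evolves autonomously.

**Theorem 1 (LinPS Regret Bound under Splitting).** *Fix a reversible linear contextual bandit and an admissible splitting. For every $T\ge1$ and every $r>0$ with $r\ge\delta$,*

$$
\mathrm{Regret}(T)\le 9rT+\sigma\sqrt{2\kappa T\Big[\mathcal I_T(u)+\frac{3\ell\delta^2T}{r^2}+\frac d2\log\Big(1+\frac{4\ell\beta^2}{dr^2}\Big)\Big]}.\tag{2}
$$

*Consequently,*

$$
\mathrm{Regret}(T)\le\sigma\sqrt{2\kappa T\,\mathcal I_T(u)}+10\,T\big[\sigma^2\kappa\ell\,(\delta^2+\beta^2/T)\big]^{1/4}+9\delta T.\tag{3}
$$

*If rewards have unit range, $\sigma=1/2$, and $\mathbb I(u_2;\theta_1)<\infty$, then*

$$
\overline{\mathrm{Regret}}\le\sqrt{\tfrac\kappa2\,\overline{\mathcal I}(u)}+7(\kappa\ell)^{1/4}\sqrt\delta.\tag{4}
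$$

*For a weakly admissible splitting, (2) and (3) hold with $\sqrt2\,\sigma$ in place of $\sigma$.*

All proofs are in Appendix A.

The two extreme splittings are always admissible. With $u=\theta$ and $\sigma=1/2$, inequality (3) is exactly (1) with $\kappa\le d$ in place of $d$. With $u=0$, inequality (4) becomes

$$
\overline{\mathrm{Regret}}\le7\big(\kappa\ell\;\mathbb E\|\theta_2-\theta_1\|^2\big)^{1/4}\le7\big(K\log(2K)\;\mathbb E\|\theta_2-\theta_1\|^2\big)^{1/4}.\tag{5}
$$

Intermediate splittings can beat both extremes. We illustrate this on the two examples of Zhu et al. (2023).

**Example 1 (Abrupt Changes).** The coordinates of $\theta_t$ evolve independently. At each step, coordinate $i$ is redrawn from its marginal law with probability $q_i$, and otherwise keeps its value. Rewards have unit range.

**Corollary 1 (LinPS Regret Bound in Example 1).** *For each $i$, choose a countable partition of $\mathbb R$. Let $u_{t,i}$ be the conditional mean of $\theta_{t,i}$ given its cell, and let $\varepsilon_i^2=\mathbb E(\theta_{1,i}-u_{1,i})^2$. If each $\mathbb H(u_{1,i})$ is finite, then*

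$$
\overline{\mathrm{Regret}}\le\sqrt{\frac\kappa2\sum_{i=1}^d\big[2\mathbb H(q_i)+q_i(1-q_i)\mathbb H(u_{1,i})\big]}+7\Big(2\kappa\ell\sum_{i=1}^dq_i\varepsilon_i^2\Big)^{1/4},
$$

*where $\mathbb H(q)$ is the binary entropy.*

Suppose the marginals are continuous on $[0,1]$ and $q_i=q\in(0,1/2]$. Then (1) is infinite. With $\lceil q^{-1/2}\rceil$ equal cells, Corollary 1 gives $O(\sqrt{\kappa d\,q\log(1/q)})$.

**Example 2 (AR(1) Drift).** The coordinates are independent stationary Gaussian AR(1) processes with mean zero, variance one, and coefficients $\gamma_i\in[0,1]$. Rewards have independent Gaussian noise of variance $\nu^2$. We set $\sigma^2=1+\nu^2$.

**Corollary 2 (LinPS Regret Bound in Example 2).** *For any $J\subseteq\{i:\gamma_i<1\}$, let $\delta_J^2=2\sum_{i\notin J}(1-\gamma_i)$. Then*

$$
\overline{\mathrm{Regret}}\le\sigma\sqrt{2\kappa\sum_{i\in J}\log(1+\gamma_i^2)}+12(\kappa\ell)^{1/4}\sqrt{\sigma\delta_J}+9\delta_J .
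$$

Let some coefficients tend to $0$ and the others increase to $1$. The bounds from the two extreme splittings then stay away from zero. With $J$ the set of transient coordinates, the bound in Corollary 2 tends to zero.

## 5 Lower Bounds

### 5.1 Optimality of the Drift Term

**Theorem 2 (Lower Bound for Reversible Drift).** *There is a universal constant $c>0$ with the following property. For all $d\ge1$, $K\ge2$ and $\delta>0$, some reversible linear contextual bandit with unit-range rewards and $\mathbb E\|\theta_2-\theta_1\|^2\le\delta^2$ satisfies, for every $\pi$ and $T$,*

$$
\frac{\mathrm{Regret}(T;\pi)}T\ge
\begin{cases}
c\min\{1,(\kappa\ell)^{1/4}\sqrt\delta\}&\text{if }K\ge d^{3/2},\\
c\min\{1,\kappa^{1/4}\sqrt\delta\}&\text{otherwise.}
\end{cases}
$$

Together with (5), this determines the minimax long-run regret for $K\ge d^{3/2}$. It is

$$
\Theta\Big(\min\big\{1,\ (d\min\{d,\log K\})^{1/4}\sqrt\delta\big\}\Big),
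$$

and LinPS attains it. For bounded $K$ the minimax regret is $\Theta(\min\{1,\sqrt\delta\})$ in every dimension.

### 5.2 Importance of Reversibility

**Theorem 3 (Lower Bound without Reversibility).** *There is a universal constant $c>0$ with the following property. For all $d\ge1$ and $\delta>0$, some linear contextual bandit with two actions, unit-range rewards, and $\|\theta_{t+1}-\theta_t\|\le\delta$ almost surely satisfies, for every $\pi$ and $T$,*

$$
\frac{\mathrm{Regret}(T;\pi)}T\ge c\min\{1,\ d^{1/6}\delta^{1/3}\}.
$$

Thus no policy satisfies (5) over all stationary Markov chains. Both the exponent of $\delta$ and the uniformity in $d$ fail.

## 6 Conclusion and Future Work

In a reversible environment, LinPS pays for transient change through predictive information and for slow change through step size, and it need not be told which is which. The resulting bound contains that of Zhu et al. (2023), and its drift term is minimax optimal for large action sets.

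Two questions remain open. For $K<d^{3/2}$, our upper and lower bounds differ by a factor of order $\ell^{1/4}$. Also, like (1), our results concern exact posterior sampling with known features, so they do not cover neural approximations of LinPS.

## A Technical Proofs

### A.1 Proof of Theorem 1

The contexts are independent of the parameters and reward arrays. Conditioning on all contexts therefore changes neither the chain nor the posteriors used by LinPS, and we treat the contexts as deterministic. Write

$$
\phi_t(a)=\phi(C_t,a),\qquad \|x\|_t=\max_a|\phi_t(a)^\top x|\le\|x\|,\qquad Y_t=(A_t,R_{t+1,C_t,A_t}).
$$

Then $H_0$ is constant and $H_{t+1}=(H_t,Y_t)$. Fix $T$, and let $\theta_{-j}$ denote $\theta_{1:T+1}$ with $\theta_j$ deleted.

We use two standard facts. The first follows from the Donsker–Varadhan formula and Hoeffding's lemma. The second follows from the maximum-entropy property of the Gaussian and Jensen's inequality.

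**(F1)** If $X$ is $\sigma$-sub-Gaussian under $\mathbb Q$, then $(\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X)^2\le2\sigma^2\mathrm{KL}(\mathbb P\|\mathbb Q)$. A variable confined to an interval of length $2\sigma$ is $\sigma$-sub-Gaussian under every law.

**(F2)** Let $G\sim\mathcal N(0,I_d)$ be independent of $(U,W)$. For every function $f$ and every $s>0$,

$$
\mathbb I(U+\sqrt s\,G;U\mid W)\le\frac d2\log\Big(1+\frac{\mathbb E\|U-f(W)\|^2}{ds}\Big)\le\frac{\mathbb E\|U-f(W)\|^2}{2s}.
$$

We begin with a bound in terms of an arbitrary description of $w$, and construct a good description afterwards.

**Definition 4 (Two-Sided Description).** A two-sided description consists of:

- finitely valued functions $F_t$ of $\theta_{1:t}$, for $0\le t\le T$, such that $F_t$ is a function of $F_{t+1}$;
- finitely valued functions $B_t$ of $\theta_{t:T+1}$, for $2\le t\le T+1$, such that $B_{t+1}$ is a function of $B_t$ and $B_{T+1}$ is constant;
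- a function $\Lambda$ of $\theta_{1:T+1}$ and of noise independent of the bandit and the agent;
- estimates $\hat w_{t+1}$, for $0\le t<T$, each a function of $(F_t,B_{t+2},\Lambda)$.

Its *cost* is

$$
\mathcal J=\mathbb H(F_T)+\mathbb H(B_2)+\mathbb I(\Lambda;\theta_{1:T+1})+\sum_{j=1}^{T+1}\mathbb I(\Lambda;\theta_j\mid\theta_{-j}).
$$

**Theorem 4 (General Regret Bound).** *In a reversible linear contextual bandit, every admissible splitting and every two-sided description satisfy*

$$
\mathrm{Regret}(T)\le2\sum_{t=0}^{T-1}\mathbb E\|w_{t+1}-\hat w_{t+1}\|_t+\sigma\sqrt{2\kappa T\,[\mathcal I_T(u)+\mathcal J]}.
$$

*For a weakly admissible splitting, the same holds with $\sqrt2\,\sigma$ in place of $\sigma$.*

*Proof.* **Step 1: decomposing the regret.** Let $\mu_t=\mathbb E[\theta_{t+1}\mid H_t]$ and $Z_t=\mathbb E[\theta_{t+1}\mid H_t,\theta_{t+2}]$. Let $A_t^*$ maximize $\phi_t(a)^\top Z_t$, with the tie-breaking rule of LinPS. Given $H_t$, the action $A_t$ has the law of $A_t^*$ and is independent of the parameters, the reward arrays and $\Lambda$. Reversibility and Jensen's inequality give

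$$
\mathbb ER_{t+1,*}=\mathbb E\max_a\phi_t(a)^\top\mathbb E[\theta_{t+1}\mid\theta_{t+2}]\le\mathbb E\max_a\phi_t(a)^\top Z_t=\mathbb E[\phi_t(A_t^*)^\top\theta_{t+1}].
$$

Also $\mathbb ER_{t+1,C_t,A_t}=\mathbb E[\phi_t(A_t^*)^\top\mu_t]$. So the regret at time $t$ is at most $\mathbb E[\phi_t(A_t^*)^\top(\theta_{t+1}-\mu_t)]$.

Put $P_t=(H_t,F_t,\Lambda)$ and $X_t=(u_t,B_t)$. Let $\mathcal G_t$ be the sigma-field generated by $(P_t,X_{t+2})$, and let $\mathcal G_t^+$ be generated by $(P_t,X_{t+2},\theta_{t+2})$. Define

$$
\xi_t'=\mathbb E[\theta_{t+1}\mid\mathcal G_t]-\mu_t,\qquad
\xi_t''=\mathbb E[u_{t+1}\mid\mathcal G_t^+]-\mathbb E[u_{t+1}\mid\mathcal G_t].
$$

Then

$$
\theta_{t+1}-\mu_t=\xi_t'+\xi_t''+\big(u_{t+1}-\mathbb E[u_{t+1}\mid\mathcal G_t^+]\big)+\big(w_{t+1}-\mathbb E[w_{t+1}\mid\mathcal G_t]\big).
$$

Take the inner product with $\phi_t(A_t^*)$ and then the expectation. The third term contributes zero, because $A_t^*$ is $\mathcal G_t^+$-measurable. Since $\hat w_{t+1}$ is $\mathcal G_t$-measurable, the fourth contributes at most

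$$
\mathbb E\big\|w_{t+1}-\mathbb E[w_{t+1}\mid\mathcal G_t]\big\|_t\le2\,\mathbb E\|w_{t+1}-\hat w_{t+1}\|_t.\tag{6}
$$

**Step 2: passing to information.** Let $S_t=\mathbb E[\phi_t(A_t^*)\phi_t(A_t^*)^\top\mid H_t]$, with pseudoinverse $S_t^\dagger$, and write $\|x\|_{S_t}^2=x^\top S_tx$. Almost surely $\phi_t(A_t^*)$ lies in the range of $S_t$, and

$$
\mathbb E[\phi_t(A_t^*)^\top S_t^\dagger\phi_t(A_t^*)\mid H_t]=\operatorname{rank}S_t\le\kappa .
$$

By the Cauchy–Schwarz inequality and $\mathbb E[\xi_t''\mid\mathcal G_t]=0$,

$$
\mathbb E[\phi_t(A_t^*)^\top(\xi_t'+\xi_t'')]\le\sqrt{\kappa\,\big(\mathbb E\|\xi_t'\|_{S_t}^2+\mathbb E\|\xi_t''\|_{S_t}^2\big)}.\tag{7}
$$

For each action $a$ we have $\phi_t(a)^\top\xi_t'=\mathbb E[R_{t+1,C_t,a}\mid\mathcal G_t]-\mathbb E[R_{t+1,C_t,a}\mid H_t]$. Apply (F1) and average over $a$ with weights $\mathbb P(A_t=a\mid H_t)$. The conditional independence of $A_t$ gives

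$$
\mathbb E\|\xi_t'\|_{S_t}^2\le2\sigma^2g_t,\qquad g_t:=\mathbb I(F_t,\Lambda,X_{t+2};Y_t\mid H_t).\tag{8}
$$

For an admissible splitting we also have

$$
\mathbb E\|\xi_t''\|_{S_t}^2\le2\sigma^2b_t,\qquad b_t:=\mathbb I(u_{t+1};\theta_{t+2}\mid P_t,X_{t+2}).\tag{9}
$$

Indeed, if $u=\theta$ then $\xi_t''=0$. Otherwise (F1) applies to the bounded variables $\phi_t(a)^\top u_{t+1}$.

**Step 3: summing the information.** We show that

$$
\sum_{t=0}^{T-1}(g_t+b_t)\le\mathcal I_T(u)+\mathcal J.\tag{10}
$$

By the chain rule, $g_t=\mathbb I(F_t,\Lambda;Y_t\mid H_t)+\alpha_t$, where $\alpha_t=\mathbb I(X_{t+2};Y_t\mid P_t)$. The first terms satisfy

$$
\sum_{t=0}^{T-1}\mathbb I(F_t,\Lambda;Y_t\mid H_t)\le\mathbb I(F_T,\Lambda;H_T)\le\mathbb H(F_T)+\mathbb I(\Lambda;\theta_{1:T+1}).\tag{11}
$$

Let $V_t=\mathbb I(X_{t+1};P_t)$ and $f_t=\mathbb I(u_{t+1};P_t\mid X_{t+2})$. Since $P_{t+1}$ determines $(P_t,Y_t)$,

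$$
\mathbb I(X_{t+2};P_t)+\alpha_t\le V_{t+1}\qquad(0\le t<T).
$$

For $1\le t<T$, the chain rule also gives

$$
V_t\le\mathbb I(X_{t+2},u_{t+1},B_{t+1};P_t)\le\mathbb I(X_{t+2};P_t)+f_t+\mathbb H(B_{t+1}\mid B_{t+2}).
$$

Hence $\alpha_0\le V_1$ and $V_t+\alpha_t\le V_{t+1}+f_t+\mathbb H(B_{t+1}\mid B_{t+2})$. By induction,

$$
\sum_{t=0}^{T-1}\alpha_t\le V_T+\sum_{t=1}^{T-1}f_t+\mathbb H(B_2).\tag{12}
$$

Next,

$$
f_t+b_t=\mathbb I(u_{t+1};P_t,\theta_{t+2}\mid X_{t+2})\le k_t:=\mathbb I(u_{t+1};P_t,B_{t+2},\theta_{t+2}\mid u_{t+2}).
$$

The variables $F_t$, $B_{t+2}$ and $\theta_{t+2}$ are functions of $\theta_{-(t+1)}$. Given $\theta_{1:t}$, the history $H_t$ is independent of $(\theta_{1:T+1},\Lambda)$. Therefore

$$
k_t\le\mathbb I(u_{t+1};\theta_{-(t+1)}\mid u_{t+2})+\mathbb I(\Lambda;\theta_{t+1}\mid\theta_{-(t+1)}).\tag{13}
$$

For $t\ge1$, the Markov property and time reversal turn the first term on the right into

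$$
\mathbb I(u_{t+1};\theta_t,\theta_{t+2}\mid u_{t+2})=\mathbb I(u_2;\theta_1,\theta_3\mid u_1)=\overline{\mathcal I}(u).
$$

For $t=0$ that term is $\mathbb I(u_1;\theta_2\mid u_2)=\mathbb I(u_2;\theta_1\mid u_1)$. Since $B_{T+1}$ is constant, the argument for (13) also yields

$$
V_T\le\mathbb I(u_2;\theta_1)+\mathbb I(\Lambda;\theta_{T+1}\mid\theta_{-(T+1)}).\tag{14}
$$

Inequalities (11)–(14) prove (10). For an admissible splitting, the theorem now follows from (6)–(10) and Cauchy–Schwarz over $t$.

Finally, suppose the splitting is weakly admissible. A conditional mean minimizes quadratic loss, so (F1) gives

$$
\mathbb E\|\xi_t''\|_{S_t}^2\le\mathbb E\big\|\mathbb E[u_{t+1}\mid\mathcal G_t^+]-\mathbb E[u_{t+1}\mid u_{t+2}]\big\|_{S_t}^2\le2\sigma^2k_t.
$$

Use this in place of (9). Since $f_t+k_t\le2k_t$, the right side of (10) at most doubles. ∎

Two lemmas supply the description.

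**Lemma 1 (Encoding a Martingale).** *Let $0=L_0,L_1,\dots,L_T$ be a martingale in $\mathbb R^d$ with $\mathbb E\|L_{i+1}-L_i\|^2\le\delta^2$. Fix times $t_0,\dots,t_{T-1}$ and a positive $r\ge\delta$. Let $\zeta=(\zeta_0,\dots,\zeta_{T-1})$ be independent Bernoulli variables with mean $\rho=\delta^2/r^2$, independent of $L$. There are finitely valued $0=\hat L_0,\dots,\hat L_T$, with $\hat L_i$ a function of $(L_{0:i},\zeta)$, such that*

$$
\sum_{i=0}^{T-1}\mathbb E\|L_i-\hat L_i\|_{t_i}\le2rT,\qquad \mathbb H(\hat L_{0:T}\mid\zeta)\le\ell\rho T .
$$

*Proof.* The case $\delta=0$ is trivial, so assume $\delta>0$. For each $t$ there is a set $\mathcal N_t$ of at most $e^\ell$ vectors of norm at most one such that

$$
\|x\|_t\le2\max_{n\in\mathcal N_t}n^\top x\qquad\text{for all }x.
$$

If $2K\le3^d$, take $\mathcal N_t=\{\pm\phi_t(a):a\in\mathcal A\}$. Otherwise take a maximal set of unit vectors with pairwise distances greater than one. Comparing volumes shows that it has at most $3^d$ elements. By maximality, every unit vector has inner product at least $1/2$ with one of them.

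Write $E_i=L_i-\hat L_i$. Let $n_i\in\mathcal N_{t_i}$ maximize $n^\top E_i$, and set $\hat L_{i+1}=\hat L_i+r\zeta_in_i$. The coin $\zeta_i$ is independent of $(E_i,n_i)$, and the increment $L_{i+1}-L_i$ is orthogonal in $L^2$ to $E_i-r\zeta_in_i$. Thus

$$
\mathbb E\|E_{i+1}\|^2\le\mathbb E\|E_i\|^2-2r\rho\,\mathbb E[n_i^\top E_i]+r^2\rho+\delta^2 .
$$

Sum over $i$, using $E_0=0$ and $\delta^2=r^2\rho$. This gives $\sum_i\mathbb E[n_i^\top E_i]\le rT$, which proves the first claim. Given $\zeta$, the sequence $\hat L_{0:T}$ takes at most $\exp(\ell\sum_i\zeta_i)$ values, which proves the second. ∎

The next lemma is a discrete form of the Lyons–Zheng decomposition. Let $v_t=\mathbb E[w_{t+1}-w_t\mid\theta_t]$. Set $D_0=0$ and, for $1\le i\le T$,

$$
D_i=w_{i+1}-w_i-v_i,\qquad D_i'=w_i-w_{i+1}-v_{i+1}.
$$

Define

$$
M_t=\sum_{i=0}^{t-1}D_i,\qquad N_t=\sum_{i=t}^TD_i',\qquad U=\frac12\Big(w_1+w_{T+1}+\sum_{i=1}^{T+1}v_i\Big).
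$$

**Lemma 2 (Forward-Backward Decomposition).** *Suppose the chain is reversible. Then:*

1. *$M_t$ is a function of $\theta_{1:t}$, and $N_t$ is a function of $\theta_{t:T+1}$. Both $M_0,M_1,\dots$ and $N_{T+1},N_T,\dots$ are martingales starting at zero.*
2. *Each of $D_i$, $D_i'$ and $v_i$ has second moment at most $\delta^2$.*
3. *For $1\le t\le T+1$, we have $w_t+\frac12v_t=U+\frac12(M_t+N_t)$.*
4. *$\mathbb E\|U-\mathbb Ew_1\|^2\le2\beta^2+T\delta^2/2$.*
5. *For each $1\le j\le T+1$, some function $f$ satisfies $\mathbb E\|U-f(\theta_{-j})\|^2\le\delta^2/4$.*

*Proof.* By reversibility, $v_{i+1}=\mathbb E[w_i-w_{i+1}\mid\theta_{i+1}]$. The Markov property in the two directions of time then gives claim 1. Orthogonality gives $\mathbb E\|D_i\|^2=\mathbb E\|D_i'\|^2=\delta^2-\mathbb E\|v_1\|^2$ for $i\geq 1$, and claim 2 follows. Claim 3 is obtained by adding the identities

$$
M_t=w_t-w_1-\sum_{i=1}^{t-1}v_i,\qquad N_t=w_t-w_{T+1}-\sum_{i=t+1}^{T+1}v_i .
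$$

Taking $t=1$ and $t=T+1$ in claim 3 gives

$$
U=w_1+\tfrac12v_1-\tfrac12N_1=w_{T+1}+\tfrac12v_{T+1}-\tfrac12M_{T+1}.
$$

The vector $w_1+\frac12v_1=\frac12(w_1+\mathbb E[w_2\mid\theta_1])$ is within $\beta$ of $\mathbb Ew_1$ in $L^2$, and $\mathbb E\|N_1\|^2\le T\delta^2$. This proves claim 4.

The same two expressions show that $U+\frac12D_T'$ is a function of $\theta_{-(T+1)}$ and that $U+\frac12D_1$ is a function of $\theta_{-1}$. For $1<j\le T$, the definition of $U$ shows that $U-\frac12v_j$ is a function of $\theta_{-j}$. Claim 5 now follows from claim 2. ∎

*Proof of Theorem 1.* Apply Lemma 1 twice, with coins independent of everything else:

- to $L_i=M_i$ with $t_i=i$, obtaining $\hat M_i$;
- to $L_i=N_{T+1-i}$ with $t_i=T-1-i$, obtaining $\hat N_{T+1-i}$.

Let $G$ be an independent standard Gaussian vector and let $s=r^2/(2\ell)$. For each fixed outcome of the coins, the following is a two-sided description:

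$$
F_t=\hat M_{0:t},\qquad B_t=\hat N_{t:T+1},\qquad\Lambda=U+\sqrt s\,G,\qquad\hat w_{t+1}=\Lambda+\tfrac12(\hat M_t+\hat N_{t+2}).
$$

We bound its error and cost on average over the coins. By claim 3 of Lemma 2,

$$
w_{t+1}-\hat w_{t+1}=-\sqrt s\,G+\tfrac12(M_t-\hat M_t)+\tfrac12(N_{t+2}-\hat N_{t+2})+\tfrac12(D_t+D_{t+1}'-v_{t+1}).
$$

We have $\mathbb E\|G\|_t\le\min\{\sqrt{2\log(2K)},\sqrt d\}\le\sqrt{2\ell}$. The two lemmas therefore give

$$
\sum_{t=0}^{T-1}\mathbb E\|w_{t+1}-\hat w_{t+1}\|_t\le3rT+\tfrac32\delta T\le\tfrac92rT.
$$

By Lemma 1, the average of $\mathbb H(F_T)+\mathbb H(B_2)$ is at most $2\ell\delta^2T/r^2$. By (F2) and claims 4 and 5 of Lemma 2,

$$
\begin{aligned}
\mathbb I(\Lambda;\theta_{1:T+1})&\le\frac d2\log\Big(1+\frac{2\beta^2+T\delta^2/2}{ds}\Big)\le\frac d2\log\Big(1+\frac{4\ell\beta^2}{dr^2}\Big)+\frac{\ell\delta^2T}{2r^2},\\
\sum_{j=1}^{T+1}\mathbb I(\Lambda;\theta_j\mid\theta_{-j})&\le\frac{(T+1)\delta^2}{8s}\le\frac{\ell\delta^2T}{2r^2}.
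\end{aligned}
$$

Apply Theorem 4 for each outcome of the coins and average, using concavity of the square root. This proves (2).

For (3), let $r_0^2=\frac\sigma9\sqrt{6\kappa\ell(\delta^2+\beta^2/T)}$. Since $\log(1+x)\le x$, inequality (2) implies

$$
\mathrm{Regret}(T)\le\sigma\sqrt{2\kappa T\,\mathcal I_T(u)}+9T\,(r+r_0^2/r).
$$

Take $r=\max\{r_0,\delta\}$, or let $r\downarrow0$ if $r_0=0$. The last term is then at most $T(18r_0+9\delta)$. As $6\cdot6^{1/4}<10$, this gives (3). The weakly admissible case is identical, with $\sqrt2\,\sigma$ throughout.

For unit-range rewards and $\sigma=1/2$, the term $9\delta T$ can be dropped. If $r_0\ge\delta$, it does not arise. If $r_0<\delta$, the definition of $r_0$ gives $18r_0>\sqrt{6\kappa\ell}>1$, while the regret per step is at most one. Divide by $T$ and let $T\to\infty$. Since $6\cdot6^{1/4}/\sqrt2<7$, we obtain (4). ∎

### A.2 Proof of Corollary 1

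The vector $u_1$ is the conditional mean of $\theta_1$ given all the cells. Hence $\phi(c,a)^\top u_1$ lies in the reward interval, and the splitting is admissible. The process $u$ is autonomous, so $\mathbb I(u_2;\theta_1\mid u_1)=0$. Also $\mathbb I(u_2;\theta_1)\le\mathbb H(u_2)<\infty$.

By independence, $\mathbb I(\theta_3;u_2\mid\theta_1)$ is a sum over coordinates. For coordinate $i$, conditioning on the two redraw indicators costs at most $2\mathbb H(q_i)$. Given these indicators and $\theta_{1,i}$, the variables $u_{2,i}$ and $\theta_{3,i}$ are independent unless the first step is a redraw and the second is not. That event has probability $q_i(1-q_i)$, and on it the information is $\mathbb H(u_{1,i})$. Finally, $\delta^2=2\sum_iq_i\varepsilon_i^2$. Substitute these values in (4). ∎

### A.3 Proof of Corollary 2

Given $H_t$, the parameter $\theta_{t+1}$ is Gaussian with covariance at most $I_d$. The rewards are therefore conditionally $\sigma$-sub-Gaussian.

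Let $u$ keep the coordinates in $J$ and set the others to zero. Given $u_2$, each $\phi(c,a)^\top u_1$ is Gaussian with variance at most one, so the splitting is weakly admissible. The process $u$ is autonomous, $\mathbb I(u_2;\theta_1)$ is finite, $\delta=\delta_J$, and

$$
\overline{\mathcal I}(u)=\frac12\sum_{i\in J}\log\frac{1-\gamma_i^4}{1-\gamma_i^2}=\frac12\sum_{i\in J}\log(1+\gamma_i^2).
$$

Apply (3) with $\sqrt2\,\sigma$, divide by $T$, and let $T\to\infty$. The constant follows from $10\cdot2^{1/4}<12$. ∎

### A.4 Proof of Theorem 2

In both lower bounds, rewards take the values $\pm1/2$ and have means in $[-r,r]$, where $r\le1/32$. Two such laws with means $\mu$ and $\mu'$ satisfy

$$
\mathrm{KL}\le\frac{(\mu-\mu')^2}{1/4-\mu'^2}\le5(\mu-\mu')^2.\tag{15}
$$

We use a single context and identify each action with its feature vector. There are two action sets, each with an associated number $Q$.

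- **Type I.** The actions are the signed basis vectors of $\mathbb R^n$, and $Q=n$.
- **Type II.** Let $p\ge17$ be prime and $n=p^2$. Following DeVore (2007), let $\mathcal V\subset\mathbb R^n$ consist of the indicator vectors, scaled by $p^{-1/2}$, of the graphs of polynomials over $\mathbb F_p$ of degree at most two. These are $p^3$ unit vectors, and distinct ones have inner product in $[0,2/p]$. The actions are $m^{-1/2}(a_1,\dots,a_m)$ with each block $a_j\in\mathcal V$, and $Q=nm^2\log p$.

**Lemma 3 (Learning within an Episode).** *Let $x$ be a uniformly random action, and let the parameter be constant and equal to $rx$. Suppose an agent observes $\tau$ rewards and then selects $A$. Then*

$$
\mathbb E[A^\top x]\le\sqrt{\frac{10r^2\tau}Q}\quad\text{(Type I)},\qquad
\mathbb E[A^\top x]\le\frac2p+\frac{\log2}{\log p}+\frac{25r^2\tau}Q\quad\text{(Type II)}.
$$

*Proof.* For Type I we use the change of measure of Auer et al. (2002). Let $\mathbb P_x$ be the law of the interaction given $x$, and let $\mathbb P_0$ be its law when the parameter is zero. The average of $\mathbb E_0[A^\top x]$ over $x$ is zero. By (15) and the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$ is at most $5r^2\tau/n$. Pinsker's inequality gives

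$$
\mathbb E_x[A^\top x]-\mathbb E_0[A^\top x]\le\sqrt{2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_x)}.
$$

Averaging over $x$ proves the first bound.

For Type II, fix a block $j$, condition on the other blocks of $x$, and write $y=x_j$. Let $\mathcal L\subseteq\mathcal V$ contain the $j$th block of $A$ and every vector used as the $j$th block in more than $\tau/n$ of the $\tau$ rounds. Then $|\mathcal L|\le n$.

Under the true law $\mathbb P_y$, block $j$ contributes $(r/m)a_j^\top y$ to the mean reward. Define two other laws:

- under $\mathbb P_0$, this contribution is always removed;
- under $\tilde{\mathbb P}_y$, it is removed exactly when $a_j=y$ and the number of uses of $y$ in block $j$, including the current one, exceeds $\tau/n$.

The laws $\mathbb P_y$ and $\tilde{\mathbb P}_y$ agree on every outcome with $y\notin\mathcal L$. They therefore give the same probability to $\{y\in\mathcal L\}$. By (15),

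$$
\mathrm{KL}(\tilde{\mathbb P}_y\|\mathbb P_0)\le\frac{5r^2}{m^2}\Big(\frac{4\tau}{p^2}+\frac\tau n\Big)=\frac{25r^2\tau}{nm^2}.
$$

When $y$ is uniform and the interaction has law $\mathbb P_0$, the event $\{y\in\mathcal L\}$ has probability at most $n/p^3=1/p$. Data processing, applied to the indicator of this event, gives

$$
\mathbb P(y\in\mathcal L)\log p-\log2\le\frac{25r^2\tau}{nm^2}.
$$

The inner product of $y$ with the $j$th block of $A$ is at most $2/p+\mathbf 1\{y\in\mathcal L\}$. Averaging over $j$ proves the second bound. ∎

*Proof of Theorem 2.* For either action set, put

$$
r=\min\{1/32,\ (Q\delta^2/512)^{1/4}\},\qquad q=256r^2/Q\le1/4.
$$

Let $\theta_t=rx_t$, where $x_0$ is a uniform action and $x_t$ is redrawn uniformly with probability $q$ at each step. This chain is stationary and reversible, and $\mathbb E\|\theta_2-\theta_1\|^2\le2qr^2\le\delta^2$. Every action has nonnegative inner product with $\mathbb Ex_0$, so choosing the action $x_t$ shows that $R_{t+1,*}\ge(1-q)r\ge3r/4$.

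Fix $t$ and condition on the redraw times. Let $\tau$ be the number of rewards already observed under the draw that is in force at time $t+1$. That draw is independent of the history preceding those rewards, so Lemma 3 applies with the earlier history as the agent's private randomness. Since $\mathbb E\tau\le1/q$, the expected reward of any policy at time $t$ is at most

$$
r\max\Big\{\sqrt{\tfrac{10}{256}},\ \tfrac2{17}+\tfrac{\log2}{\log17}+\tfrac{25}{256}\Big\}<\frac r2 .
$$

The regret is thus at least $r/4$ at every step.

It remains to make $Q$ large using at most $d$ coordinates and $K$ actions. We can then pad with zero coordinates and duplicate actions.

Type I with $n=\min\{d,\lfloor K/2\rfloor\}$ gives $Q\ge\kappa/3$. This proves the second case of the theorem. It also proves the first case when $d<34^2$, since $\ell$ is then bounded.

Now suppose $d\ge34^2$ and $K\ge d^{3/2}$, so that $\kappa=d$. Let $m$ be the largest integer in $[1,d/34^2]$ with $(d/m)^{3m/2}\le K$. Such an integer exists, because $m=1$ qualifies. By Bertrand's postulate there is a prime $p$ with $\frac12\sqrt{d/m}\le p\le\sqrt{d/m}$, and this prime is at least $17$. The Type II set then has dimension $mp^2\le d$ and size $p^{3m}\le K$. Moreover,

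$$
Q\ge\tfrac1{16}\,dm\log(d/m).
$$

If $m+1\le d/34^2$, the maximality of $m$ gives $\log K<3m\log(d/m)$, so $Q\ge d\log K/48$. Otherwise $m>d/(2\cdot34^2)$, and $Q$ is at least a constant multiple of $d^2$. Since $\ell\le2\min\{d,\log K\}$, in both cases $Q$ is at least a universal constant times $\kappa\ell$. ∎

### A.5 Proof of Theorem 3

We adapt the episodic construction of Besbes et al. (2014) so that the parameter is a stationary Markov chain with small steps. Contexts are independent and uniform on $\{1,\dots,d\}$. The actions are $a=\pm1$, and $\phi(c,a)=ae_c$, where $e_c$ is the $c$th basis vector. Put

$$
r=\min\{1/32,\ (\sqrt d\,\delta/2048)^{1/3}\},\qquad L=\Big\lfloor\frac d{1024r^2}\Big\rfloor\ge\frac d{2048r^2}.
$$

Starting from a uniform phase, let $y_t$ cycle through the $2L+1$ distinct values

$$
\tfrac1{2L}\,(0,\ 1,3,\dots,2L-1,\ 2L,2L-2,\dots,2).
$$

Let $x_t$ be uniform on $\{\pm1\}^d$, redrawn whenever $y_t=0$ and otherwise unchanged. Set $\theta_t=ry_tx_t$. The vector $\theta_t$ determines $y_t$, and it determines $x_t$ unless $y_t=0$, in which case $x_t$ is a fresh draw. So $\{\theta_t\}$ is a stationary Markov chain. Its steps have norm at most $r\sqrt d/L\le2048r^3/\sqrt d\le\delta$.

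The benchmark equals $ry_{t+1}$ when $y_t\ne0$, and it is zero otherwise. Hence

$$
\mathbb ER_{t+1,*}=r\Big(\frac12-\frac1{2L(2L+1)}\Big)\ge\frac r3 .
$$

Now condition on the phase, on $C_t=c$, and on all the drawn signs except the current sign $x_{t+1,c}$. Let $\mathbb P_\pm$ be the laws of $(H_t,A_t)$ for the two values of that sign. Let $\mathbb P_0$ be the law when the sign is replaced by zero. At most $2L$ rewards have been observed in the current cycle, and each had context $c$ with probability $1/d$. By (15), $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le10r^2L/d$. Pinsker's inequality, applied as in Lemma 3, bounds the conditional expectation of $A_tx_{t+1,c}$ by

$$
\sqrt{20r^2L/d}\le\sqrt{20/1024}<\tfrac16 .
$$

Since $0\le y_{t+1}\le1$, the expected reward is at most $r/6$. The regret is therefore at least $r/6$ at every step. ∎
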